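# Estimation of a high-dimensional semiparametric time series model whose marginals break at a positive rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Copula-based vector autoregressions leave the marginal distributions unspecified but keep them fixed over time. We let them be replaced, in an arbitrary way, at unknown random dates. The latent series is $d$-dimensional and Gaussian, with a well-conditioned spectral density, geometrically decaying autocovariances, and a transition matrix of rank $r$. Breaks are independent of it. They arrive independently over time with probability at most $\lambda$ per period, on one common clock or on independent clocks for known groups of coordinates. For $rd\le T^{1-\varepsilon}$ and $\lambda$ below a constant, we construct a polynomial-time estimator whose Frobenius error from $T$ observations is at most $\sqrt{rd/T}\,T^{C\sqrt\lambda}$, up to logarithms. For a common clock we prove a lower bound of the same form, so the exponent has exact order $\sqrt\lambda$. If the latent series is required to be first-order Markov, our lower bound has $\lambda$ in place of $\sqrt\lambda$. In both common-clock classes, the stationary rate is attainable up to a factor $T^{o(1)}$ if and only if $\lambda\to0$.

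**Keywords:** high-dimensional time series; Gaussian copula; structural breaks; regime switching; polynomial extrapolation; minimax lower bound.

## 1 Introduction

Long multivariate records rarely keep the same marginal distributions. Stock returns pass through volatility regimes, and recordings of brain activity undergo changes of baseline and gain. Such changes can be mistaken for serial dependence (Diebold and Inoue, 2001). It is therefore important to know how much marginal instability the estimation of dynamics can tolerate.

Han, Xu and Liu study a series that becomes a low-rank vector autoregression after unknown increasing transformations of its coordinates. They show that its transition matrix can be estimated from signs at the rate $\sqrt{rd/T}$, the rate found by Negahban and Wainwright (2011) without transformations, and that this rate is optimal. Their transformations do not depend on time, and they list non-stationarity as an open direction.

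This paper considers the following model.

- **Semiparametric time series with breaking marginals.** For a stationary Gaussian sequence $\{\boldsymbol Z_t\}$ in $\mathbb R^d$,
$$X_{tj}=g_{tj}(Z_{tj}),\qquad \boldsymbol Z_t=\mathbf A\boldsymbol Z_{t-1}+\boldsymbol E_t,\qquad \operatorname{rank}(\mathbf A)\le r. \tag{1.1}$$
Each $g_{tj}$ is strictly increasing. At each date it is replaced by another such function with probability at most $\lambda$, independently of $\{\boldsymbol Z_t\}$. The dates and the functions are unknown.

When $\lambda$ is a constant, a typical regime contains a bounded number of observations, so its marginal distribution cannot be estimated consistently. Indeed, if $\lambda T$ breaks may be placed at arbitrary dates, every estimator of $\mathbf A$ has an error of order at least $\lambda$ (Proposition 4.3).

Random dates change the answer. Under the assumptions of Section 2, with a common clock, $rd\le T^{1-\varepsilon}$ and $\lambda$ below a constant, we show that the minimax error is
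$$\sqrt{\frac{rd}{T}}\cdot\exp\big\{\Theta(\sqrt\lambda\,\log T)\big\}, \tag{1.2}$$
up to powers of $\log T$. Thus $\mathbf A$ can be estimated at a polynomial rate even when a small positive fraction of all dates are breaks. The upper bound also holds for independent clocks on known groups of coordinates. With one clock per coordinate and $d\le T/\log^8T$, each coordinate may break about $T/\log^7T$ times with no loss in rate.

The class behind (1.2) allows $\boldsymbol E_t$ to be serially correlated. For the first-order Markov subclass we prove that the exponent of the loss lies between $c\lambda$ and $C\sqrt\lambda$. We do not close this gap.

The estimator never locates a break. It compares an observation with another one $s$ periods away, which would be free of break effects at $s=0$. Random timing makes the expected effect nearly a polynomial in $s$, and we extrapolate this polynomial to zero. The lower bound shows that the cost of this extrapolation is intrinsic.

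### 1.1 Other related works

Copula time series with fixed marginals are studied by Chen and Fan (2006) and, in high dimensions, by Fan, Han and Park (2023). For independent observations, Zhao (2026) and Karamikabir and Arashi (2026) compare normal scores with the latent data, again with fixed marginals. Chen, Xiao and Wang (2022) allow a non-stationary component that can be estimated and filtered out first.

For additive level shifts, autocovariances and dynamic parameters can be estimated by differencing (Tecuapetla-Gómez and Munk, 2017) or by trimming low frequencies (McCloskey and Hill, 2017). The closest idea to ours is due to Müller and Stadtmüller (1999) and is developed by Hao, Niu and Xiao (2023). They estimate a noise variance in the presence of separated level shifts by linear extrapolation in the lag. Our breaks are nonlinear and need not be separated, and we need extrapolation of degree about $\log T$.

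Pairing extremal polynomials with moment matching is familiar from support-size estimation and population recovery (Wu and Yang, 2019; Polyanskiy, Suresh and Wu, 2017). Our treatment of large common breaks uses matrix multiplicative weights (Arora and Kale, 2016), in the spirit of the outlier scores of Dong, Hopkins and Li (2019).

### 1.2 Notation

We write $\|\cdot\|_2$, $\|\cdot\|_{\mathsf F}$ and $\|\cdot\|_{\max}$ for the Euclidean or operator norm, the Frobenius norm and the entrywise maximum. The trace inner product is $\langle\cdot,\cdot\rangle$, and $\preceq$ is the semidefinite order. The functions sign, sin and arcsin act entrywise, while $\exp$ of a matrix is the matrix exponential. The Chebyshev polynomial of degree $m$ is $\mathsf T_m$, and $\Delta$ is the forward difference. Positive constants $c,C$ may change between lines. They depend only on the constants $\kappa,\rho$ below and, where it appears, on $\varepsilon$. Throughout, $T\ge3$ and $1\le r\le d$.

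### 1.3 Paper organization

Section 2 gives the model and the estimator. Sections 3 and 4 contain the upper and lower bounds. Section 5 treats higher orders, and Section 6 discusses the limits of the results. The remaining proofs follow the references.

## 2 Model description and estimation procedure

### 2.1 Model description

Let $\{\boldsymbol Z_t\}_{t\in\mathbb Z}$ be centered, stationary and Gaussian. Put $\boldsymbol\Gamma_h:=\mathbb E\boldsymbol Z_{t+h}\boldsymbol Z_t^{\mathsf T}$, and suppose that $\boldsymbol\Sigma:=\boldsymbol\Gamma_0$ has unit diagonal. The transition matrix is $\mathbf A:=\boldsymbol\Gamma_1\boldsymbol\Sigma^{-1}$, so $\boldsymbol E_t$ in (1.1) is independent of $\boldsymbol Z_{t-1}$. We call the sequence *Markov* if $\boldsymbol E_t$ is independent of the whole past. Fix $\kappa>1$ and $\rho\in(0,1)$.

- **Assumption (A1).** $\sum_h\boldsymbol\Gamma_he^{-\mathrm ih\omega}\succeq\kappa^{-1}\mathbf I$ for all $\omega$.
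- **Assumption (A2).** $\|\boldsymbol\Gamma_h\|_2\le\kappa\rho^{|h|}$ for all $h$.

Both hold, for a suitable $\kappa$, for a first-order autoregression with $\|\mathbf A\|_2\le\rho$ and a well-conditioned innovation covariance. They imply that every finite collection of the variables $Z_{tj}$ has a covariance matrix with spectrum in $[\kappa^{-1},C]$.

The coordinates are divided into known groups $I_1,I_2,\dots$, each with its own clock. A single group gives a *common clock*, and singletons give one clock per coordinate.

**(P1).** Group $a$ receives marks $\xi_{1,a},\xi_{2,a},\dots$, which are i.i.d. in an arbitrary measurable space containing a point $\varnothing$. A mark other than $\varnothing$ is a *shock*, and $\mathbb P(\xi_{t,a}\ne\varnothing)\le\lambda$. The mark sequences are independent of each other and of $\{\boldsymbol Z_t\}$.

**(P2).** Let $\mathcal H_a(t)$ be the ordered list of shocks to group $a$ up to time $t$, with their dates erased. For $j\in I_a$,
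$$X_{tj}=g_j\big(\mathcal H_a(t);Z_{tj}\big),$$
where $g_j$ is measurable and strictly increasing in its last argument.

We observe only $\boldsymbol X_1,\dots,\boldsymbol X_T$. The functions $g_j$ and the laws of the marks are otherwise unrestricted. The model includes:

- any fixed list of regimes, traversed at random dates;
- levels and volatilities that follow random walks with occasional jumps of any size;
- marginals driven by a hidden Markov chain, as in Hamilton (1989), with any number of states and switching probabilities at most $\lambda$. Here a shock is a uniform variable that selects the next state, possibly the current one.

### 2.2 Estimation procedure

The procedure uses the groups and the bounds $r$ and $\lambda$. With $C_0=C_0(\kappa,\rho)$ large enough, set
$$m:=\lceil C_0\log T\rceil,\qquad \bar\lambda:=\max(\lambda,m^{-2}),\qquad S:=\Big\lfloor\frac{m}{30\bar\lambda}\Big\rfloor,\qquad n:=\Big\lfloor\frac T{3S}\Big\rfloor-1 .$$

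**Step 1: Extrapolation weights.** By linear programming, choose $w_m,\dots,w_S$ to minimize $M:=\sum_s|w_s|$ subject to
$$\sum_{s=m}^Sw_sP(s)=P(0)\quad\text{for every polynomial $P$ of degree less than } m. \tag{2.1}$$

**Step 2: Outward comparisons.** Fix a lag $0\le h\le m$ and an offset $o\in\{0,\dots,3S-1\}$. Let $t_i:=o+3S(i-1)+S+m$ for $i=1,\dots,n$. For each group, start from the $|I_a|\times|I_a|$ matrix $\mathbf G_{0,a}=\mathbf 0$. At stage $i$, put
$$\mathbf P_{i,a}:=\frac{\exp(\mathbf G_{i-1,a}/d)}{\operatorname{Tr}\exp(\mathbf G_{i-1,a}/d)}.$$
The *filter* $\chi_i$ acts on $\boldsymbol v\in\mathbb R^d$ by setting to zero each block $\boldsymbol v_a$ with $\boldsymbol v_a^{\mathsf T}\mathbf P_{i,a}\boldsymbol v_a>m$. Define
$$\boldsymbol L_i(s):=\chi_i\big(\operatorname{sign}(\boldsymbol X_{t_i}-\boldsymbol X_{t_i-s})\big),\qquad \boldsymbol R_i(s):=\chi_i\big(\operatorname{sign}(\boldsymbol X_{t_i+h}-\boldsymbol X_{t_i+h+s})\big),$$
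and let $\boldsymbol L_i:=\sum_sw_s\boldsymbol L_i(s)$ and $\boldsymbol R_i:=\sum_sw_s\boldsymbol R_i(s)$. Then update $\mathbf G_{i,a}:=\mathbf G_{i-1,a}+\mathbf Q_{i,a}$, where
$$\mathbf Q_{i,a}:=\frac1{2M}\sum_s|w_s|\big\{\boldsymbol L_{i,a}(s)\boldsymbol L_{i,a}(s)^{\mathsf T}+\boldsymbol R_{i,a}(s)\boldsymbol R_{i,a}(s)^{\mathsf T}\big\}.$$
Let $\widehat{\mathbf K}_h$ be the average over all offsets of $n^{-1}\sum_i\boldsymbol R_i\boldsymbol L_i^{\mathsf T}$.

**Step 3: Estimating the transition matrix.** Put $\widehat{\boldsymbol\Gamma}_h:=2\sin(\frac\pi2\widehat{\mathbf K}_h)$. Let $\widehat{\mathbf A}$ be the rank-$r$ truncated singular value decomposition of $\widehat{\boldsymbol\Gamma}_1\widehat{\boldsymbol\Gamma}_0^{-1}$, or zero if the inverse does not exist.

**Remark 2.1.** The earlier observation is compared with its past and the later one with its future, so no break falls inside both comparisons. The filter is needed because a common break can move many signs in the same direction. It never acts on groups of size at most $m$.

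## 3 Properties of the proposed estimator

**Theorem 3.1.** Assume Model (1.1), (A1), (A2), (P1) and (P2). There are positive constants $\lambda_0,C_1,c,C$, depending only on $(\kappa,\rho)$, with the following property. If $\lambda\le\lambda_0$ and
$$\delta:=T^{C_1\sqrt\lambda}\sqrt{\frac{d\log^5T}{T}}\le c,$$
then, with probability at least $1-1/T$,
$$\max_{0\le h\le m}\|\widehat{\boldsymbol\Gamma}_h-\boldsymbol\Gamma_h\|_2\le C\delta\qquad\text{and}\qquad\|\widehat{\mathbf A}-\mathbf A\|_{\mathsf F}\le C\sqrt r\,\delta .$$

For $\lambda\le\log^{-2}T$ the factor $T^{C_1\sqrt\lambda}$ is bounded. With fewer breaks and small groups, the logarithms disappear as well.

**Theorem 3.2.** Assume Model (1.1), (A1), (A2), (P1) and (P2), and let $q:=\max_a|I_a|$. If $q\lambda\le\log^{-7}T$ and $d\le T/\log^8T$, then, uniformly over the model,
$$\|\widehat{\mathbf A}-\mathbf A\|_{\mathsf F}=O_P\big(\sqrt{rd/T}\big).$$

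Both theorems rest on the following expansion. Up to a negligible error, each entry of the conditional mean of $\boldsymbol R_i(s')\boldsymbol L_i(s)^{\mathsf T}$ given the past has the form
$$\sum_{k,k'\ge0}\binom sk\binom{s'}{k'}c_{kk'},\qquad |c_{kk'}|\le(4\lambda)^{k+k'} . \tag{3.1}$$
The constant term $c_{00}$ is essentially the corresponding entry of $\mathbf K_h:=\frac2\pi\arcsin(\boldsymbol\Gamma_h/2)$. The unknown transformations enter only through the other coefficients. Condition (2.1) removes every term with $0<k<m$ or $0<k'<m$.

## 4 Minimax lower bound

Let $\mathcal P(r,\lambda)$ be the set of all models of Section 2.1 with a common clock and $\operatorname{rank}(\mathbf A)\le r$. Let $\mathcal P_1(r,\lambda)$ be its Markov subclass. For a class $\mathcal P$, define the minimax error
$$\mathcal R(\mathcal P):=\inf\Big\{x:\ \inf_{\widetilde{\mathbf A}}\sup_{\mathcal P}\mathbb P\big(\|\widetilde{\mathbf A}-\mathbf A\|_{\mathsf F}>x\big)<\tfrac15\Big\},$$
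where $\widetilde{\mathbf A}$ ranges over all estimators.

**Theorem 4.1.** Fix $\varepsilon\in(0,1)$. Suppose that $d\ge2$, $rd\le T^{1-\varepsilon}$ and $0\le\lambda\le1/2$. For $T\ge T_0(\kappa,\rho,\varepsilon)$,
$$\text{(i)}\quad\mathcal R(\mathcal P_1(r,\lambda))\ge c\sqrt{\frac{rd}T}\;T^{c\lambda},\qquad\qquad\text{(ii)}\quad\mathcal R(\mathcal P(r,\lambda))\ge \frac{c}{\log^3T}\sqrt{\frac{rd}T}\;T^{c\sqrt\lambda}.$$

Theorems 3.1 and 4.1 together give the precise form of (1.2).

**Corollary 4.2.** Under the conditions of Theorem 4.1, if also $\lambda\le\lambda_1(\kappa,\rho,\varepsilon)$, then
$$\frac{c\,T^{c\sqrt\lambda}}{\log^3T}\le\frac{\mathcal R(\mathcal P(r,\lambda))}{\sqrt{rd/T}}\le C\,T^{C\sqrt\lambda}\log^{5/2}T .$$
For either class, the minimax error is $\sqrt{rd/T}\,T^{o(1)}$ if and only if $\lambda\to0$.

*Proof of Theorem 4.1.* We build level shifts whose cross-covariance cancels that of the latent series. Two calculations are deferred to Sections A1.3 and A2.1.

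*Packing.* Let $k:=\max(1,\lfloor r/2\rfloor)$. At least half of the $(d-k)\times k$ sign matrices have operator norm at most $C\sqrt d$, and this set is closed under negation. A greedy Hamming packing of it, after rescaling, gives a family $\mathcal U$ with $|\mathcal U|\ge\max(2,e^{crd})$. All entries of its members have the same absolute value, and
$$\|\mathbf U\|_2\le1,\qquad\|\mathbf U-\mathbf U'\|_{\mathsf F}^2\ge cr\quad\text{for }\mathbf U\ne\mathbf U'.$$

*The cancelling sequence.* Put $\Lambda:=T^{\varepsilon/100}$, $\eta:=c_0\sqrt{d/T}$ and $\nu:=\lfloor c_1\log T\rfloor$, with $c_0,c_1$ small. Assume for now that $\lambda\ge\log^{-2}T$. Let $N(t)$ count the shocks of a clock with rate exactly $\lambda$.

Lemma A2.1 provides a sequence $\theta$, supported on $\{1,\dots,2\nu\}$, such that $\psi(h):=\mathbb E\theta_{N(h)}$ satisfies $\sum_{h>p}\psi(h)^2\le1$. There are two choices:
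$$p=1,\ \ \psi(1)\ge\tfrac13(1-\lambda)^{-\nu}-1;\qquad\text{or}\qquad p=\nu,\ \ \psi(1)\ge c\lambda^{3/2}\big(1+\sqrt{\lambda/2}\big)^\nu. \tag{4.1}$$
For small $c_1$ we have $\sum_l|\theta_l|\le\Lambda$ and $\rho^{-\nu}\le\Lambda$. In particular, $|\psi(h)|\le\Lambda$.

*The hypotheses.* Let $\boldsymbol z_t,\boldsymbol\mu_i\in\mathbb R^k$ and $\boldsymbol e_t\in\mathbb R^{d-k}$ be independent standard Gaussian vectors, for $t,i\in\mathbb Z$. Put $\alpha^2:=\eta\Lambda^3$ and $\beta^2:=\eta\Lambda^{-3}$. Under hypothesis $\mathbf U$, the observation $\boldsymbol X_t=(\boldsymbol x_t,\boldsymbol y_t)$ is
$$\boldsymbol x_t=\boldsymbol z_t+\alpha\boldsymbol\mu_{N(t)},\qquad \boldsymbol y_t=\underbrace{\boldsymbol e_t-\eta\mathbf U\sum_{h=1}^p\psi(h)\boldsymbol z_{t-h}}_{=:\ \sigma\boldsymbol z'_t}+\ \beta\mathbf U\sum_l\theta_l\boldsymbol\mu_{N(t)-l}. \tag{4.2}$$
Here $\sigma=1+o(1)$ makes the variances of $\boldsymbol z_t'$ equal to one. It is the same for all coordinates and all $\mathbf U$.

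Take $\boldsymbol Z_t=(\boldsymbol z_t,\boldsymbol z_t')$, and let the $i$-th shock be $\boldsymbol\mu_i$. Given $(\boldsymbol\mu_i)_{i\le0}$, which we treat as drawn from a prior, (P1) and (P2) hold.

Since $\eta\le\Lambda^{-50}$, the spectral sum in (A1) is $\mathbf I+o(1)$. Also $\|\boldsymbol\Gamma_h\|_2\le2\eta\Lambda\le\rho^{\nu}$ for $1\le h\le p$, and $\boldsymbol\Gamma_h=\mathbf 0$ for $h>p$. Hence (A1) and (A2) hold. The sequence is Markov when $p=1$.

The range of $\boldsymbol\Gamma_1$ lies in $\{\mathbf 0\}\oplus\operatorname{range}(\mathbf U)$, so $\operatorname{rank}(\mathbf A)\le k$. The matrix $\boldsymbol\Sigma$ is block diagonal with first block $\mathbf I_k$, so the lower-left block of $\mathbf A$ is $-\eta\psi(1)\mathbf U/\sigma$. Distinct hypotheses are therefore separated by at least $c\eta|\psi(1)|\sqrt r$.

*Fano's inequality.* Section A1.3 gives an event $\mathcal E$ of probability $1-o(1)$ and a law $\mathbb Q$, not depending on $\mathbf U$, such that
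$$D_{\mathsf{KL}}\big(\mathbb P_{\mathbf U}(\cdot\mid\mathcal E)\,\|\,\mathbb Q\big)\le2kT\eta^2+o(1). \tag{4.3}$$
For small $c_0$ this is at most $0.1\log|\mathcal U|$. Fano's inequality, in its binary-entropy form, shows that every decoder of $\mathbf U$ errs with average probability at least $1/4-o(1)$. The minimax error is thus at least $c\psi(1)\sqrt{rd/T}$.

Finally, take $\alpha=\beta=0$, $p=1$ and $\psi(1)=1$ in (4.2). The divergence from white noise is then at most $kT\eta^2/2$, which gives the bound $c\sqrt{rd/T}$ for every $\lambda$. This proves (i) when $(1-\lambda)^{-\nu}\le6$, and (ii) when $\lambda<\log^{-2}T$. In the remaining cases $\lambda\ge\log^{-2}T$, and (4.1) gives the claims. □

The next result shows that some assumption on the dates is needed for Theorem 3.1.

**Proposition 4.3.** Let $d\ge2$ and $1\le J\le T$. Replace (P1) and (P2) by the requirement that the $g_{tj}$ be deterministic and change at no more than $J$ dates. Then the minimax error is at least $cJ/T$, even over Markov sequences.

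## 5 Extensions to Markov chains of higher orders

Suppose that $\boldsymbol Z_t=\sum_{h=1}^p\mathbf A_h\boldsymbol Z_{t-h}+\boldsymbol E_t$, with $\boldsymbol E_t$ independent of the past, and that $\mathbf B:=(\mathbf A_1,\dots,\mathbf A_p)$ has rank at most $r$. The Yule–Walker equations give
$$\mathbf B=(\boldsymbol\Gamma_1,\dots,\boldsymbol\Gamma_p)\boldsymbol\Omega^{-1},\qquad\boldsymbol\Omega:=[\boldsymbol\Gamma_{j-i}]_{i,j\le p}.$$
Define $\widehat{\mathbf B}$ by substituting $\widehat{\boldsymbol\Gamma}_h$, with $\widehat{\boldsymbol\Gamma}_{-h}:=\widehat{\boldsymbol\Gamma}_h^{\mathsf T}$ for $h\ge1$, and truncating to rank $r$.

**Theorem 5.1.** Assume (A1), (A2), (P1) and (P2). If $\lambda\le\lambda_0$, $p\le m$ and $p\delta\le c$, then $\|\widehat{\mathbf B}-\mathbf B\|_{\mathsf F}\le Cp\sqrt r\,\delta$ with probability at least $1-1/T$.

The latent series in (4.2) is an autoregression of this kind, and its $\mathbf A_1$ has lower-left block $-\eta\psi(1)\mathbf U/\sigma$. Under the conditions of Corollary 4.2, the exponent of order $\sqrt\lambda$ is therefore exact for estimating $\mathbf B$ when $c_1\log T\le p\le m$.

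## 6 Discussions

### 6.1 Dependent clocks

Independence between groups is used only to bound a variance. Suppose that the groups are singletons and that the mark vectors $(\xi_{t,j})_{j\le d}$ are i.i.d. in $t$, with any joint law. Lemma A1.2 is unchanged. Replacing (A1.3) by the trivial bound $M^2dn$ then gives Theorem 3.1 with $\sqrt d\,\delta$ in place of $\delta$. In fixed dimension, nothing needs to be known about which coordinates break together.

### 6.2 Additional comments

Three questions remain open. The first is the exact order of the exponent for first-order Markov sequences. The second is the largest break rate that permits consistent estimation, since our $\lambda_0$ is a small constant. The third concerns breaks triggered by the latent series itself, for which our proof of (3.1) does not apply.

## References

Adamczak, R. (2015). A note on the Hanson–Wright inequality for random vectors with dependencies. *Electronic Communications in Probability*, 20.

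Arora, S. and Kale, S. (2016). A combinatorial, primal-dual approach to semidefinite programs. *Journal of the ACM*, 63(2).

Barber, R. F. and Kolar, M. (2018). ROCKET: Robust confidence intervals via Kendall's tau for transelliptical graphical models. *The Annals of Statistics*, 46(6B).

Chen, M., Gao, C. and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. *The Annals of Statistics*, 46(5).

Chen, X. and Fan, Y. (2006). Estimation of copula-based semiparametric time series models. *Journal of Econometrics*, 130(2).

Chen, X., Xiao, Z. and Wang, B. (2022). Copula-based time series with filtered nonstationarity. *Journal of Econometrics*, 228(1).

Coppersmith, D. and Rivlin, T. J. (1992). The growth of polynomials bounded at equally spaced points. *SIAM Journal on Mathematical Analysis*, 23(4).

Diebold, F. X. and Inoue, A. (2001). Long memory and regime switching. *Journal of Econometrics*, 105(1).

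Dong, Y., Hopkins, S. B. and Li, J. (2019). Quantum entropy scoring for fast robust mean estimation and improved outlier detection. In *Advances in Neural Information Processing Systems 32*.

Fan, Y., Han, F. and Park, H. (2023). Estimation and inference in a high-dimensional semiparametric Gaussian copula vector autoregressive model. *Journal of Econometrics*, 237(1).

Hamilton, J. D. (1989). A new approach to the economic analysis of nonstationary time series and the business cycle. *Econometrica*, 57(2).

Han, F., Xu, S. and Liu, H. Rate-optimal estimation of a high-dimensional semiparametric time series model. Manuscript.

Hao, N., Niu, Y. S. and Xiao, H. (2023). Equivariant variance estimation for multiple change-point model. *Electronic Journal of Statistics*, 17(2).

Karamikabir, H. and Arashi, M. (2026). Marginal-free nonlinear shrinkage of normal-scores correlation matrices in high-dimensional nonparanormal models. arXiv:2607.19825.

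McCloskey, A. and Hill, J. B. (2017). Parameter estimation robust to low-frequency contamination. *Journal of Business & Economic Statistics*, 35(4).

Müller, H.-G. and Stadtmüller, U. (1999). Discontinuous versus smooth regression. *The Annals of Statistics*, 27(1).

Negahban, S. and Wainwright, M. J. (2011). Estimation of (near) low-rank matrices with noise and high-dimensional scaling. *The Annals of Statistics*, 39(2).

Polyanskiy, Y., Suresh, A. T. and Wu, Y. (2017). Sample complexity of population recovery. In *Conference on Learning Theory*.

Tecuapetla-Gómez, I. and Munk, A. (2017). Autocovariance estimation in regression with a discontinuous signal and $m$-dependent errors: a difference-based approach. *Scandinavian Journal of Statistics*, 44(2).

Tropp, J. A. (2011). Freedman's inequality for matrix martingales. *Electronic Communications in Probability*, 16.

Wegkamp, M. and Zhao, Y. (2016). Adaptive estimation of the copula correlation matrix for semiparametric elliptical copulas. *Bernoulli*, 22(2).

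Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *The Annals of Statistics*, 47(2).

Zhao, T. (2026). Restricted eigenvalues and max-norm bounds for normal-score correlation matrices. arXiv:2612.30003.

# Supplementary material

## A1 Proofs of main results

### A1.1 Proof of Theorem 3.1

The condition $\delta\le c$ forces $T$ to be large and $d\le n$. For small $\lambda_0$ we have $3m\le S\le m^3$.

**Lemma A1.1.** For an absolute constant $C$, $M\le C\exp(Cm\sqrt{\bar\lambda})$.

*Proof.* By linear programming duality, $M$ is the largest value of $|P(0)|$ over polynomials of degree less than $m$ that are bounded by one on $\{m,\dots,S\}$. By Lemma A2.3, such a polynomial is bounded by $C\exp\{Cm^2/(S-m)\}$ on $[m,S]$. Chebyshev's extremal inequality bounds $|P(0)|$ by this quantity times
$$\mathsf T_m\Big(1+\frac{2m}{S-m}\Big)\le\exp\Big\{2m\sqrt{\frac m{S-m}}\Big\}.$$
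Finally, $m/(S-m)\le C\bar\lambda$. □

We fix $\lambda_0$ so small that $M^2\le C\min(e,\rho^{-1})^{m/2}$, and then take $C_0$ large.

**Step I: Decoupling.** Fix $h$ and $o$. Block $i$ consists of the dates in $(o+3S(i-1),\,o+3Si]$. Stage $i$ uses only dates in block $i$, and dates used at different stages are at least $m$ apart.

If $\mathbf V,\mathbf V'\succeq\kappa^{-1}\mathbf I$, Pinsker's inequality gives
$$\operatorname{TV}\{N(\mathbf 0,\mathbf V),N(\mathbf 0,\mathbf V')\}\le C\|\mathbf V-\mathbf V'\|_{\mathsf F}. \tag{A1.1}$$
By (A2), we may therefore make the latent vectors used at different stages independent, keeping their law within each stage. The cost in probability is at most $C\sqrt{Td}\,\rho^m\le T^{-5}$.

We work under this modified law. Let $\mathbb E_i$ denote expectation given the latent vectors of earlier stages and all marks before block $i$. The filter $\chi_i$ is fixed by this conditioning.

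**Step II: The bias.**

**Lemma A1.2.** Every entry of $\mathbb E_i\boldsymbol R_i\boldsymbol L_i^{\mathsf T}-\mathbf K_h$, of $\mathbb E_i\boldsymbol R_i$ and of $\mathbb E_i\boldsymbol L_i$ has absolute value at most $T^{-5}$.

*Proof.* Write $t=t_i$, fix coordinates $j,l$, and consider $\mathbb E_iR_{ij}(s')L_{il}(s)$. Replace $\boldsymbol Z_{t-s}$ and $\boldsymbol Z_{t+h+s'}$ by fresh independent $N(\mathbf 0,\boldsymbol\Sigma)$ vectors $\boldsymbol Y$ and $\boldsymbol Y'$. By (A1.1), the expectation changes by at most $C\sqrt d\rho^m$. After this replacement, the joint law of the latent vectors does not depend on $(s,s')$.

Call a date *active* if the group of $j$ or the group of $l$ receives a shock. This happens with some probability $\pi_0\le2\lambda$. Split block $i$ into three intervals: the dates up to $t$, those in $(t,t+h]$, and those after $t+h$.

Let $\mathcal G$ record, for each interval, the ordered list of the two groups' marks at active dates, with the dates erased. Given $\mathcal G$, the sets of active dates in the three intervals are independent. Each is uniform among sets of its size.

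Let $N$ and $N'$ count the active dates in $(t-s,t]$ and $(t+h,t+h+s']$. By (P2), the transformations of both groups at the four dates involved are determined by $\mathcal G$, $N$, $N'$ and the past. Integrating over the latent vectors thus leaves a function $\varphi_{\mathcal G}(N,N')\in[-1,1]$, with no other dependence on $(s,s')$. Extend it by zero where it is undefined. Newton's formula gives
$$\varphi_{\mathcal G}(N,N')=\sum_{k,k'\ge0}\binom Nk\binom{N'}{k'}\Delta_1^k\Delta_2^{k'}\varphi_{\mathcal G}(0,0),$$
and each difference is at most $2^{k+k'}$ in absolute value.

Uniformity of the active dates gives
$$\mathbb E_i\Big[\binom Nk\binom{N'}{k'}\,\Big|\,\mathcal G\Big]=\binom sk\binom{s'}{k'}\pi_{kk'}(\mathcal G).$$
Here $\pi_{kk'}(\mathcal G)$ is the conditional probability that $k$ specified dates in the first interval and $k'$ in the third are all active. Its mean is $\pi_0^{k+k'}$. This proves (3.1), with $c_{00}=\mathbb E_i\varphi_{\mathcal G}(0,0)$.

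Put $\omega_k:=\sum_sw_s\binom sk$. By (2.1), $\omega_0=1$ and $\omega_k=0$ for $0<k<m$. Since $4e\lambda S/m\le e^{-1}$,
$$\epsilon_0:=\sum_{k\ge m}|\omega_k|(4\lambda)^k\le M\sum_{k\ge m}(4e\lambda S/m)^k\le2Me^{-m}.$$
Summing (3.1) against $w_sw_{s'}$ yields
$$|\mathbb E_iR_{ij}L_{il}-c_{00}|\le2\epsilon_0+\epsilon_0^2+CM^2\sqrt d\rho^m .$$

It remains to identify $c_{00}$. When $N=N'=0$, each comparison lies within one regime. The relevant blocks are then those of $\operatorname{sign}(\boldsymbol Z_t-\boldsymbol Y)$ and $\operatorname{sign}(\boldsymbol Z_{t+h}-\boldsymbol Y')$, before filtering. For such a block $\boldsymbol v$, Lemma A2.4 and Jensen's inequality over the eigenvectors of $\mathbf P_{i,a}$ give $\mathbb E_i\exp\{\boldsymbol v^{\mathsf T}\mathbf P_{i,a}\boldsymbol v/(4\kappa^2)\}\le2$. So the filter removes it with probability at most $2e^{-m/(4\kappa^2)}$.

Without the filter, the arcsine formula for Gaussian signs gives the value $(\mathbf K_h)_{jl}$. For large $C_0$, the errors total at most $T^{-5}$. The same argument with one factor omitted bounds the two means, for which $c_{00}=0$ by symmetry. □

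**Step III: The variance.**

**Lemma A1.3.** Suppose that each block $\boldsymbol W_a$ of a bounded vector $\boldsymbol W$ is a function of the past and of the latent values and marks of group $a$ in block $i$. Then the conditional covariance of $\boldsymbol W$ is at most $C\operatorname{diag}_a(\mathbb E_i\boldsymbol W_a\boldsymbol W_a^{\mathsf T})$.

*Proof.* We must show $\operatorname{Var}(\sum_a\phi_a)\le C\sum_a\operatorname{Var}(\phi_a)$ for scalar functions $\phi_a$ of this kind. Given the latent values, the $\phi_a$ are independent. By the law of total variance, it suffices to treat functions of the latent values alone.

In the Gaussian Hilbert space of these values, let $\Pi_a$ project onto the span of the variables of group $a$. The bounded condition number gives $\sum_a\Pi_a\preceq C$. On the $k$-th Wiener chaos, $k\ge1$,
$$\sum_a\Pi_a^{\otimes k}\preceq\sum_a\Pi_a\otimes I^{\otimes(k-1)}\preceq C .$$
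This gives the required inequality on each chaos, and we sum over $k$. □

Let $\mathbf Q_i:=\operatorname{diag}_a(\mathbf Q_{i,a})$. By construction, $\mathbf 0\preceq\mathbf Q_i\preceq d\,\mathbf I$ and $\langle\mathbf P_{i,a},\mathbf Q_{i,a}\rangle\le m$. The Golden–Thompson inequality and $e^x\le1+2x$ on $[0,1]$ give
$$\operatorname{Tr}e^{\mathbf G_{i,a}/d}\le(1+2m/d)\operatorname{Tr}e^{\mathbf G_{i-1,a}/d}.$$
Consequently, for every sample,
$$\Big\|\sum_i\mathbf Q_i\Big\|_2\le d\log d+2nm\le3nm. \tag{A1.2}$$

Let $\mathbf V:=\sum_i\mathbb E_i\mathbf Q_i$. The martingale $\sum_i\mathbf Q_i-\mathbf V$ has increments bounded by $d$ and predictable variation at most $d\mathbf V$. If $x\ge12nm$ and $\|\mathbf V\|_2\in(x/2,x]$, its norm is at least $x/4$ by (A1.2). By Lemma A2.5, this has probability at most $2d\,e^{-cx/d}$. Summing over dyadic $x\ge Cnm$ and using $d\le n$, we get $\|\mathbf V\|_2\le Cnm$ with probability at least $1-T^{-5}$.

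By Cauchy–Schwarz, $\boldsymbol L_{i,a}\boldsymbol L_{i,a}^{\mathsf T}\preceq2M^2\mathbf Q_{i,a}$, and likewise for $\boldsymbol R_{i,a}$. On the same event, Lemmas A1.2 and A1.3 now give
$$\max\Big\{\Big\|\sum_i\mathbb E_i\boldsymbol L_i\boldsymbol L_i^{\mathsf T}\Big\|_2,\ \Big\|\sum_i\mathbb E_i\boldsymbol R_i\boldsymbol R_i^{\mathsf T}\Big\|_2\Big\}\le CM^2nm. \tag{A1.3}$$

**Step IV: Conclusion.** We have $\|\boldsymbol L_i\|_2^2,\|\boldsymbol R_i\|_2^2\le M^2d$. The martingale with increments $\boldsymbol R_i\boldsymbol L_i^{\mathsf T}-\mathbb E_i\boldsymbol R_i\boldsymbol L_i^{\mathsf T}$ therefore has increments bounded by $2M^2d$. Under (A1.3), both its predictable variations are at most $CM^4dnm$.

Apply Lemma A2.5 to this matrix and Azuma's inequality to its entries. Add the bias from Lemma A1.2, undo the decoupling, and take a union bound over $h$ and $o$. With probability at least $1-1/T$,
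$$\|\widehat{\mathbf K}_h-\mathbf K_h\|_2\le CM^2m\sqrt{d/n},\qquad\|\widehat{\mathbf K}_h-\mathbf K_h\|_{\max}\le CM^2\sqrt{m/n}. \tag{A1.4}$$

We pass through the sine as in Wegkamp and Zhao (2016). The entries of $\boldsymbol\Gamma_h$ are inner products of unit vectors, so entrywise multiplication by $\boldsymbol\Gamma_h$ does not increase the operator norm. The derivative of $2\sin(\pi x/2)$ at $(\mathbf K_h)_{jl}$ is $\pi\{1-(\boldsymbol\Gamma_h)_{jl}^2/4\}^{1/2}$. The absolute coefficients of its power series in $(\boldsymbol\Gamma_h)_{jl}$ sum to at most $2\pi$. Taylor's theorem gives
$$\|\widehat{\boldsymbol\Gamma}_h-\boldsymbol\Gamma_h\|_2\le2\pi\|\widehat{\mathbf K}_h-\mathbf K_h\|_2+Cd\|\widehat{\mathbf K}_h-\mathbf K_h\|_{\max}^2. \tag{A1.5}$$
Since $n\ge cT/m^3$ and $M^2\le CT^{C_1\sqrt\lambda}$, the right side is at most $C(\delta+\delta^2)$.

For small $\delta$, (A1) then gives $\|\widehat{\boldsymbol\Gamma}_1\widehat{\boldsymbol\Gamma}_0^{-1}-\mathbf A\|_2\le C\delta$. Truncation to rank $r$ at most doubles this error, and $\widehat{\mathbf A}-\mathbf A$ has rank at most $2r$. □

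### A1.2 Proof of Theorem 3.2

Here $M\le C$ and $S\le C\log^3T$. Let $h\in\{0,1\}$. Write $\boldsymbol L_i^\circ,\boldsymbol R_i^\circ,\widehat{\mathbf K}_h^\circ$ for the statistics computed from $\{\boldsymbol Z_t\}$ without the filter. Lemma A1.2 holds for them too. Together with Lemma A2.2 and the triangle inequality over $(s,s')$, it gives
$$\mathbb E\|\widehat{\mathbf K}^\circ_h-\mathbf K_h\|_2\le C\sqrt{d/T}.$$

Now fix an offset, decouple as before, and write
$$\boldsymbol R_i\boldsymbol L_i^{\mathsf T}-\boldsymbol R_i^\circ\boldsymbol L_i^{\circ\mathsf T}=(\boldsymbol R_i-\boldsymbol R_i^\circ)\boldsymbol L_i^{\mathsf T}+\boldsymbol R_i^\circ(\boldsymbol L_i-\boldsymbol L_i^\circ)^{\mathsf T}. \tag{A1.6}$$
The conditional mean of the left side is at most $2T^{-5}$ entrywise. In either product on the right, let $\boldsymbol W'$ be the difference and $\boldsymbol W$ the other factor.

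Let $B_a$ be the event that group $a$ has a shock in block $i$, so that $\mathbb P(B_a)\le3S\lambda$. Outside $B_a$, we have $\boldsymbol W'_a=\mathbf 0$ unless the filter removes a block of a latent sign vector. By the proof of Lemma A1.2 and a union bound, any such removal at stage $i$ has probability at most $T^{-5}$.

Put $\vartheta:=qS\lambda+T^{-2}\le C\log^{-4}T$. Lemmas A1.2 and A1.3 give $\mathbb E_i\boldsymbol W'\boldsymbol W'^{\mathsf T}\preceq C\vartheta\mathbf I$ and $\mathbb E_i\boldsymbol W\boldsymbol W^{\mathsf T}\preceq Cq\mathbf I$. The second bound also holds given $B_a$, because $\|\boldsymbol W_a\|_2^2\le Cq$ and the other blocks are independent of $B_a$. Outside the removal event, $\|\boldsymbol W'\|_2^2\le C\sum_a|I_a|1_{B_a}$. It follows that
$$\mathbb E_i\|\boldsymbol W\|_2^2\,\boldsymbol W'\boldsymbol W'^{\mathsf T}\preceq Cd\vartheta\,\mathbf I,\qquad\mathbb E_i\|\boldsymbol W'\|_2^2\,\boldsymbol W\boldsymbol W^{\mathsf T}\preceq Cd\vartheta\,\mathbf I .$$

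Apply Lemma A2.5 to (A1.6) and take a union bound over offsets. With probability tending to one,
$$\|\widehat{\mathbf K}_h-\widehat{\mathbf K}_h^\circ\|_2\le C\sqrt{\frac{d\vartheta\log T}n}+C\frac{d\log T}n\le C\sqrt{\frac dT}.$$
By (A1.4), the last term of (A1.5) is at most $Cd\log^4T/T\le C\sqrt{d/T}$. The proof ends as for Theorem 3.1. □

### A1.3 The remainder of the proof of Theorem 4.1

We prove (4.3). Let $\mathbb Q=N(\mathbf 0,\mathbf V_0)$ be the law under which $\{\boldsymbol y_t\}$ is standard white noise, independent of $\{\boldsymbol x_t\}$, and
$$\operatorname{Cov}(\boldsymbol x_t,\boldsymbol x_u)=\{1_{t=u}+\alpha^2(1-\lambda)^{|t-u|}\}\mathbf I_k .$$
Given the clock $N$, the sample (4.2) is Gaussian with a covariance $\mathbf V_0+\mathbf D_N$. The $d\times d$ block $\mathbf D_N(t,u)$ depends on the clock only through $N(t)-N(u)$. Its three parts are as follows.

- The $\boldsymbol x\boldsymbol x$ part has norm at most $\alpha^2$ and mean zero.
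- The $\boldsymbol y\boldsymbol x$ part at lag $h=t-u$ is $\eta\mathbf U\{\theta_{N(t)-N(u)}-\psi(h)1_{1\le h\le p}\}$. Its mean is $\eta\mathbf U\psi(h)1_{h>p}$.
- The $\boldsymbol y\boldsymbol y$ part is a multiple of $\mathbf U\mathbf U^{\mathsf T}$, with norm at most $\beta^2\Lambda^2+\eta^2p\Lambda^2\le2\eta/\Lambda$.

Put $g:=\lceil\lambda^{-1}\log^2T\rceil$ and $\ell:=(2\nu+1)g=O(\log^5T)$. Let $\mathcal E$ be the event that every $g$ consecutive dates in the sample contain a shock. Then $\mathbb P(\mathcal E^c)\le Te^{-\log^2T}$.

On $\mathcal E$, observations more than $\ell$ apart are conditionally uncorrelated, so $\|\mathbf D_N(t,u)\|_2\le e^{-\log^2T}$ for $|t-u|>\ell$. With $v:=\eta\Lambda^4$, we conclude that on $\mathcal E$,
$$\|\mathbf D_N\|_2\le v,\qquad\|\mathbf V_0-\mathbf I\|_2\le v,\qquad\operatorname{rank}(\mathbf D_N)\le2kT.$$

Let $N'$ be an independent copy of $N$, with corresponding event $\mathcal E'$. Gaussian integration gives
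$$1+\chi^2\big(\mathbb P_{\mathbf U}(\cdot\mid\mathcal E)\,\|\,\mathbb Q\big)=\mathbb P(\mathcal E)^{-2}\,\mathbb E\Big[1_{\mathcal E\cap\mathcal E'}\det(\mathbf I-\mathbf V_0^{-1}\mathbf D_N\mathbf V_0^{-1}\mathbf D_{N'})^{-1/2}\Big].$$
On $\mathcal E\cap\mathcal E'$, expanding the log determinant bounds the logarithm of the integrand by
$$\tfrac12\operatorname{Tr}(\mathbf D_N\mathbf D_{N'})+CkTv^3=\tfrac12\sum_tF_t+CkTv^3+o(1),$$
where
$$F_t:=\sum_{u:\,|u-t|\le\ell}\langle\mathbf D_N(t,u),\mathbf D_{N'}(t,u)\rangle .$$

We now drop the indicator. Always $|F_t|\le kv^2$, and $F_t$ depends only on the shock indicators within distance $\ell$ of $t$. By independence of the two clocks and the three means listed above,
$$\mathbb EF_t=\sum_{u:\,|u-t|\le\ell}\|\mathbb E\mathbf D_N(t,u)\|_{\mathsf F}^2\le2k\eta^2\sum_{h>p}\psi(h)^2+\frac{4(2\ell+1)k\eta^2}{\Lambda^2}\le3k\eta^2 .$$
The $F_t$ are independent within each residue class modulo $2\ell+1$. Hölder's inequality across classes and Hoeffding's lemma within them give
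$$\log\mathbb E\exp\Big(\tfrac12\sum_tF_t\Big)\le\tfrac32kT\eta^2+C\ell Tk^2v^4 .$$

Since $k\eta^2\le\Lambda^{-100}$, both $v^3$ and $\ell kv^4$ are $o(\eta^2)$. The inequality $D_{\mathsf{KL}}\le\log(1+\chi^2)$ now gives (4.3). □

## A2 Proofs of the remaining results

### A2.1 The cancelling sequences

**Lemma A2.1.** Let $\nu\ge1$, $0<\lambda\le1/2$ and $N(h)\sim\operatorname{Bin}(h,\lambda)$. For each alternative in (4.1) there is a sequence $\theta$, supported on $\{1,\dots,2\nu\}$ and with $\sum_l|\theta_l|\le C^\nu$, for which $\psi(h)=\mathbb E\theta_{N(h)}$ satisfies that alternative and $\sum_{h>p}\psi(h)^2\le1$.

*Proof.* Write $\zeta:=1-\lambda$.

*The case $p=1$.* Put $b(x):=\zeta-(1+\zeta)x$ and define $\theta$ by
$$\sum_l\theta_lx^l:=\frac{\lambda(1+\zeta)^2}{3\zeta^\nu}\,x\Big(\sum_{i=0}^{\nu-1}\zeta^ib(x)^i\Big)^2 .$$
Its support and size are as claimed. We have $\sum_h\mathbb P(N(h)=l)z^h=(\lambda z)^l/(1-\zeta z)^{l+1}$. At $x=\lambda z/(1-\zeta z)$,
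$$b=\frac{\zeta-z}{1-\zeta z},\qquad1-\zeta b=\frac{\lambda(1+\zeta)}{1-\zeta z}.$$
Therefore
$$\sum_h\psi(h)z^h=\frac{z(1-\zeta^\nu b^\nu)^2}{3\zeta^\nu}.$$
On $|z|=1$ we have $|b|=1$, so this function is within one of $z/(3\zeta^\nu)$. Parseval's identity gives both bounds.

*The case $p=\nu$.* Put
$$P(x):=x\,\mathsf T_\nu\Big(1+\frac{\lambda(\nu+1-x)}{4\nu}\Big),\qquad\theta_l:=c\lambda^{3/2}(\zeta/\lambda)^l\Delta^lP(0).$$
Then $\theta$ is supported on $\{1,\dots,\nu+1\}$. Newton's formula gives $\psi(h)=c\lambda^{3/2}\zeta^hP(h)$. The bound on $\psi(1)$ follows from $\mathsf T_\nu(1+\lambda/4)\ge\frac12(1+\sqrt{\lambda/2})^\nu$.

For $h>\nu$, the argument $y$ of $\mathsf T_\nu$ is at most one. If $y\ge-1$, then $|\mathsf T_\nu(y)|\le1$. Otherwise,
$$|\mathsf T_\nu(y)|\le(2|y|)^\nu\le\{\lambda h/(2\nu)\}^\nu\le e^{\lambda h/2}.$$
Hence $\sum_{h>\nu}\psi(h)^2\le c^2\lambda^3\sum_hh^2e^{-\lambda h}\le1$ for small $c$.

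On circles of radius $2\nu/\lambda$ centered in $[0,\nu+1]$, we have $|y|\le2$ and $|P|\le(4\nu/\lambda)5^\nu$. Also $\Delta^lP(0)$ is a value of $P^{(l)}$ on $[0,l]$. Cauchy's estimate and $l!\le(2\nu)^l$ give $|\Delta^lP(0)|\le\lambda^l(4\nu/\lambda)5^\nu$. Thus $\sum_l|\theta_l|\le C^\nu$. □

### A2.2 Proofs of Proposition 4.3 and Theorem 5.1

*Proof of Proposition 4.3.* We use the contamination argument of Chen, Gao and Ren (2018). Let $Z_{t+1,2}=\tau Z_{t,1}+\sqrt{1-\tau^2}\,e_{t+1}$, where $\{e_t\}$ and all other coordinates are independent standard white noise. The pairs $(Z_{t,1},Z_{t+1,2})$ are then i.i.d. with a bivariate normal law $P_\tau$.

Put $\pi_1:=J/(300T)$ and $\tau:=c\pi_1$, so that (A1) and (A2) hold and $\operatorname{TV}(P_0,P_\tau)\le\pi_1$. There are laws $Q_0,Q_\tau$ with densities such that
$$(1-\pi_1)P_0+\pi_1Q_0=(1-\pi_1)P_\tau+\pi_1Q_\tau .$$

Under each hypothesis, select each pair independently with probability $\pi_1$. Transform a selected pair by $\boldsymbol z\mapsto\boldsymbol w+\iota\boldsymbol z$, where $\iota>0$ and $\boldsymbol w$ is drawn from the corresponding $Q$. As $\iota\to0$, the total variation distance between the two laws of the data tends to zero.

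Each selected pair uses at most three break dates. By Markov's inequality, the budget $J$ is exceeded with probability at most $0.01$. Le Cam's two-point bound completes the proof. □

*Proof of Theorem 5.1.* The autocovariance bound in Theorem 3.1 does not use the rank assumption. On its event, the estimates of $\boldsymbol\Omega$ and $(\boldsymbol\Gamma_1,\dots,\boldsymbol\Gamma_p)$ have operator-norm errors at most $Cp\delta$. Since $\boldsymbol\Omega\succeq\kappa^{-1}\mathbf I$ and $\|\mathbf B\|_2\le C$, the same holds for the plug-in estimate of $\mathbf B$. Truncation to rank $r$ gives the claim. □

### A2.3 Auxiliary lemmas

The first lemma uses the device of Barber and Kolar (2018) of splitting off independent Gaussian noise.

**Lemma A2.2.** Assume (A1), (A2) and $d\le T$. For $h\ge0$, $s,s'\ge1$ and any set of at most $T$ dates, the sum over these dates of
$$\operatorname{sign}(\boldsymbol Z_{t+h}-\boldsymbol Z_{t+h+s'})\operatorname{sign}(\boldsymbol Z_t-\boldsymbol Z_{t-s})^{\mathsf T}$$
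differs from its mean by at most $C\sqrt{Td}$ in expected operator norm.

*Proof.* Fix unit vectors $\boldsymbol u,\boldsymbol v$, and let $a_t,b_t$ be their inner products with the two sign vectors. By a net argument, it suffices to show that $\sum_ta_tb_t$ deviates from its mean by more than $C(\sqrt{Tx}+x)$ with probability at most $Ce^{-x}$.

Write $\boldsymbol Z_t=\boldsymbol Z_t'+\kappa^{-1/2}\boldsymbol\epsilon_t$, where $\{\boldsymbol\epsilon_t\}$ is standard white noise independent of the Gaussian sequence $\boldsymbol Z'$. Let $\bar a_t,\bar b_t$ be the conditional means given $\boldsymbol Z'$. The vector $(\bar a_t,\bar b_t)_t$ is a centered $C$-Lipschitz function of $\boldsymbol Z'$. Lemma A2.6 gives the required bound for $\sum_t\bar a_t\bar b_t$. It also gives $\sum_t(\bar a_t^2+\bar b_t^2)\le C(T+x)$ with probability at least $1-2e^{-x}$.

Given $\boldsymbol Z'$, the variables $a_t-\bar a_t$ and $b_t-\bar b_t$ are $C$-subgaussian by Hoeffding's lemma. Each date uses at most four noise vectors, so the dates split into 13 classes of conditionally independent terms. Within each class, apply Hoeffding's inequality to $\bar a_t(b_t-\bar b_t)+\bar b_t(a_t-\bar a_t)$, and Bernstein's inequality to the centered products $(a_t-\bar a_t)(b_t-\bar b_t)$. Both give the required bound.

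What remains is $\sum_t\operatorname{Cov}(a_t,b_t\mid\boldsymbol Z')$. It vanishes for $h\ge1$. For $h=0$ it equals $\sum_{t,j}u_jv_j\phi(Z'_{t-s,j},Z'_{tj},Z'_{t+s',j})$ for a $C$-Lipschitz function $\phi$. This sum is $C\sqrt T$-Lipschitz in $\boldsymbol Z'$, and Gaussian concentration applies. □

The last four lemmas are quoted from the literature.

**Lemma A2.3** (Coppersmith and Rivlin, 1992)**.** There is an absolute constant $C$ such that a polynomial of degree at most $m$ that is bounded by one on $\{0,1,\dots,N\}$, with $N\ge2m$, is bounded by $Ce^{Cm^2/N}$ on $[0,N]$.

**Lemma A2.4** (Barber and Kolar, 2018)**.** If $\boldsymbol Y$ is a centered Gaussian vector whose covariance has condition number $\kappa'$, then $\mathbb E\exp\{\boldsymbol v^{\mathsf T}\operatorname{sign}(\boldsymbol Y)\}\le\exp(\kappa'\|\boldsymbol v\|_2^2/2)$ for every $\boldsymbol v$.

**Lemma A2.5** (Tropp, 2011)**.** Let $\mathbf D_i$ be $d\times d$ martingale differences with $\|\mathbf D_i\|_2\le b$. Let $V$ be the larger of $\|\sum_i\mathbb E_i\mathbf D_i\mathbf D_i^{\mathsf T}\|_2$ and $\|\sum_i\mathbb E_i\mathbf D_i^{\mathsf T}\mathbf D_i\|_2$. For all $x,\sigma>0$,
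$$\mathbb P\Big(\Big\|\sum_i\mathbf D_i\Big\|_2\ge x,\ V\le\sigma^2\Big)\le2d\exp\Big(-\frac{x^2/2}{\sigma^2+bx/3}\Big).$$

**Lemma A2.6** (Adamczak, 2015)**.** If a centered vector $\boldsymbol Y$ is an $L$-Lipschitz image of a standard Gaussian vector, then for every matrix $\mathbf M$ and every $x>0$, with probability at least $1-2e^{-x}$,
$$|\boldsymbol Y^{\mathsf T}\mathbf M\boldsymbol Y-\mathbb E\boldsymbol Y^{\mathsf T}\mathbf M\boldsymbol Y|\le CL^2\big(\|\mathbf M\|_{\mathsf F}\sqrt x+\|\mathbf M\|_2\,x\big).$$
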